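# A Pathwise Optimal Algorithm for Thresholding Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In Thresholding Monte Carlo Tree Search, a player samples the leaves of a MAX/MIN tree and must decide, with error probability at most $\delta$, whether the root value reaches a threshold. Let $L=\log(1/\delta)$. Nameki, Nakamura, Komiyama and Tabata gave an algorithm whose expected stopping time is optimal up to $o(L)$ when the optimal allocation is unique. Under the same assumption, we give an algorithm that is optimal run by run. With probability $1-O(L^{-2})$, it stops at most $O(\log L)$ rounds after any given $\delta$-correct algorithm that reads the same rewards, even one designed for the true means. The order $\log L$ is optimal at almost every instance, and uniqueness is necessary for such a guarantee. Without uniqueness, our expected stopping time is still optimal up to $O(\log L)$. We also determine, at every instance whose root value differs from the threshold, the best probability of stopping by a deadline on the scale $\sqrt L$. This limit need not be Gaussian.

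## 1 Introduction

Monte Carlo Tree Search (MCTS) evaluates a game position through random playouts, usually allocated by a bandit rule (Kocsis and Szepesvári, 2006). Once the search tree is fixed, allocating the playouts is a pure exploration problem in which the leaves are the arms. Kaufmann and Koolen (2017) and Huang et al. (2017) studied how to identify the best move in this model with fixed confidence.

Nameki et al. (2026) introduced the thresholding version and found a recursion for its characteristic time $T$. They proposed RD-Tracking-TMCTS, a variant of Track-and-Stop (Garivier and Kaufmann, 2016) whose cost per round is logarithmic on balanced trees. Their main result (Theorem 5.6) states that its stopping time satisfies
$$\mathbb E[\tau]\le TL+o(L),\qquad L=\log(1/\delta),$$
provided that the optimal allocation is unique. The constant $T$ cannot be improved.

General pure exploration methods reach the same first-order bound without uniqueness (Degenne and Koolen, 2019). They also have finite-confidence bounds, with remainders of order at least $\sqrt L$ (Degenne et al., 2019; Poiani et al., 2025). For trees of depth one, see Kaufmann et al. (2018), the bounds up to polylogarithmic factors of Li and Cheung (2026), and the first-order optimal one-sided tests of Sandoval et al. (2026). For a single data stream, the fluctuations of the stopping time are described by Li and Tan (2020) and Deep and Agrawal (2026).

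A stopping time fluctuates on the scale $\sqrt L$. Its mean, or even its limit law, does not show whether another algorithm would have finished much earlier on the rewards that actually occurred. We therefore study the **lag** of an algorithm: the expected number of rounds for which it keeps running after a competitor has stopped on the same rewards, maximized over all $\delta$-correct competitors. Theorems 5.3 and 5.4 and Proposition 5.5 give the following bounds.

| Lag | Unique optimal allocation | Several optimal allocations |
|---|---|---|
| RD-Tracking-TMCTS | $\Omega(\sqrt L)$ if some leaf has weight zero | $\Omega(\sqrt L)$ |
| Our algorithm | $O(\log L)$ | $O(\sqrt L)$ |
| Every algorithm | not $o(\log L)$, at almost every instance | $\Omega(\sqrt L)$ |

In both cases our algorithm satisfies $\mathbb E[\tau]\le TL+O(\log L)$. This sharpens the theorem of Nameki et al. and removes its uniqueness assumption. Theorem 5.6 below then gives the largest achievable probability of stopping by time $TL+x\sqrt L$. Section 6 treats the identification of a good action.

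The algorithm combines the descent of proof-number search (Allis et al., 1994) with KL confidence bounds (Garivier and Cappé, 2011). Optimism about the rate of evidence was used earlier by Degenne et al. (2019) and Sandoval et al. (2026). The evidence recursion and the use of heaps come from Nameki et al.

## 2 Problem Setting

Let $\mathcal T$ be a tree with root $s_0$, leaf set $\mathcal L$, $n=|\mathcal L|$ leaves, depth $D$, and at most $K$ children per node. Each internal node is labeled MAX or MIN.

Let $(\nu_m)_{m\in X}$ be a regular natural exponential family, indexed by its mean in an open interval $X$. Bernoulli, Poisson and fixed-variance Gaussian distributions are examples. Write $d(x,y)$ for the KL divergence between $\nu_x$ and $\nu_y$, extended by continuity in $x$ to the endpoints of $X$. Leaf $\ell$ yields i.i.d. rewards from $\nu_{\mu_\ell}$, where $\boldsymbol\mu\in X^n$ is unknown.

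The value $V_s$ of a node $s$ is $\mu_s$ at a leaf. At an internal node it is the maximum or minimum of the children's values, according to the label. Given $\theta\in X$, the answer $+$ ('win') *holds* at $s$ if $V_s\ge\theta$, and the answer $-$ ('lose') holds otherwise. Let $a^*$ be the answer that holds at $s_0$.

**Definition 2.1 ($\delta$-correctness).** An algorithm is $\delta$-correct if, for every $\boldsymbol\mu\in X^n$, the probability that it stops with the wrong answer is at most $\delta$.

To compare algorithms, give each leaf an independent infinite tape of rewards, and let the $j$-th draw from a leaf return the $j$-th entry of its tape. Algorithms may also use randomness independent of the tapes. Let $\hat\mu_{\ell,j}$ be the mean of the first $j$ entries of tape $\ell$, and let $N_\ell(t)$ count the draws from $\ell$ in the first $t$ rounds.

**Definition 2.2 (Lag).** The lag of an algorithm with stopping time $\tau$ is
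$$\mathrm{Lag}(\tau)=\sup_{\tau'}\mathbb E_{\boldsymbol\mu}\big[(\tau-\tau')^+\big].$$
The supremum is over the stopping times of all $\delta$-correct algorithms run on the same tapes. The integrand is zero when $\tau'=\infty$.

A competitor may be designed for $\boldsymbol\mu$, but it must be $\delta$-correct at every mean vector.

Throughout, $L=\log(1/\delta)$ and $\lambda=\log L$, and asymptotic statements concern $\delta\to0$. Constants may depend on the tree, the family, $\theta$ and $\boldsymbol\mu$. They never depend on $\delta$ or on a competitor. We put $1/0=\infty$.

## 3 Optimal Certificates

For the answer $+$, call MAX nodes *OR nodes* and MIN nodes *AND nodes*. For the answer $-$, exchange the two names. Given an answer $a$ and a vector $w\in[0,\infty]^{\mathcal L}$, define the following objects recursively, where $u$ ranges over the children of $s$.

| | Leaf $s$ | OR node $s$ | AND node $s$ |
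|---|---|---|---|
| Certificate of $s$ | $\{s\}$ | a certificate of one child | a union of one certificate per child |
| Cut of $s$ | $\{s\}$ | a union of one cut per child | a cut of one child |
| $\Pi^a_s(w)$ | $w_s$ | $\min_u\Pi^a_u(w)$ | $\sum_u\Pi^a_u(w)$ |
| $\Gamma^a_s(w)$ | $w_s$ | $\sum_u\Gamma^a_u(w)$ | $\min_u\Gamma^a_u(w)$ |

**Lemma 3.1.** Fix an answer $a$ and a node $s$.

1. $\Pi^a_s(w)$ is the least total $w$-weight of a certificate, and $\Gamma^a_s(w)$ is the least total $w$-weight of a cut.
2. Every certificate meets every cut in exactly one leaf. Every leaf below $s$ belongs to a cut.
3. The answer $a$ fails at $s$ if and only if it fails at all leaves of some cut.
4. If $0\le g\le\Gamma^a_s(w)$ and $g$ is finite, there are weights $\alpha_P\ge0$ on the certificates with $\sum_P\alpha_P=g$ and $\sum_P\alpha_P\mathbf 1_P\le w$.

The proofs for this section are in Appendix A. Unless stated otherwise, certificates and cuts refer to the root and to $a^*$.

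Put $d^+(x)=d(x,\theta)\mathbf 1\{x>\theta\}$, $d^-(x)=d(x,\theta)\mathbf 1\{x<\theta\}$ and $d_\ell=d(\mu_\ell,\theta)$. Define
$$\mathcal U=\{\ell:d^{a^*}(\mu_\ell)>0\},\qquad T_s=\Pi^{a^*}_s\Big(\big(1/d^{a^*}(\mu_\ell)\big)_\ell\Big),\qquad T=T_{s_0}.$$
Suppose that $V_{s_0}\ne\theta$, so that $T<\infty$. A certificate $P\subseteq\mathcal U$ has *cost* $\sum_{\ell\in P}1/d_\ell$, and it is *cheapest* if its cost is $T$. Let $F$ be the convex hull of the indicator vectors of the cheapest certificates.

These objects describe the usual allocation problem. By Lemma 3.1(3), an allocation $w$ in the simplex has information rate $\Gamma^{a^*}_{s_0}\big((w_\ell d^{a^*}(\mu_\ell))_\ell\big)$ against the alternatives. By parts 2 and 4, the largest rate is $1/T$. It is attained exactly by the allocations supported on $\mathcal U$ with $w_\ell=y_\ell/(Td_\ell)$ for some $y\in F$. Thus $T=1/d_{s_0}(\boldsymbol\mu)$ in the notation of Nameki et al., and their optimal allocation is unique if and only if the cheapest certificate is unique.

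For $\mu_\ell\ne\theta$, let $S_\ell(j)$ be the log-likelihood ratio of $\nu_{\mu_\ell}$ to $\nu_\theta$ on the first $j$ entries of tape $\ell$. Its increments have mean $d_\ell$ and variance $\sigma_\ell^2>0$. Put
$$H_\ell(g)=\inf\{j\ge0:S_\ell(j)\ge g\},\qquad v_\ell=\sigma_\ell^2/d_\ell^3,\qquad v(P)=\sum_{\ell\in P}v_\ell .$$
The *test of a cheapest certificate* $P$ samples each $\ell\in P$ until $S_\ell$ reaches $L$, and then outputs $a^*$. This test is designed for $\boldsymbol\mu$, and its stopping time is $\tau_P=\sum_{\ell\in P}H_\ell(L)$.

**Lemma 3.2.** The test is $\delta$-correct, and $\mathbb E_{\boldsymbol\mu}[\tau_P]=TL+O(1)$. For each $\ell\in\mathcal U$, the variable $(H_\ell(L)-L/d_\ell)/\sqrt L$ converges in law to $\mathcal N(0,v_\ell)$.

Consequently every algorithm satisfies $\mathbb E[\tau]\le TL+\mathrm{Lag}(\tau)+O(1)$, so a bound on the lag also bounds the expected sample complexity.

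## 4 The Optimistic Proof-Number Algorithm

Let $h(x)=x-\log x$ on $[1,\infty)$, and set
$$\beta=n\,h^{-1}(1+L/n),\qquad t_0=\lceil\beta^2\rceil,\qquad b=2\log t_0 .$$
Then $\beta=L+O(\lambda)$ and $b=O(\lambda)$.

### 4.1 Stopping Rule

The *evidence* for the answer $a$ at a leaf drawn $N_\ell$ times is
$$Z^a_\ell=\max\Big\{0,\ \max_{1\le j\le N_\ell}\big[j\,d^a(\hat\mu_{\ell,j})-\log(j(j+1))\big]\Big\}.$$
At other nodes, put $Z^a_s=\Gamma^a_s\big((Z^a_\ell)_\ell\big)$. We stop and output $a$ when $Z^a_{s_0}\ge\beta$. As in Kaufmann and Koolen (2021), the threshold controls a sum of deviations over the arms.

**Theorem 4.1.** Under any sampling rule and any $\boldsymbol\mu$, the following holds with probability at least $1-\delta$: $Z^a_s<\beta$ at all times, for every node $s$ and every answer $a$ that fails at $s$. In particular, the stopping rule is $\delta$-correct.

The proof is in Appendix A.

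### 4.2 Sampling Rule

The *optimistic cost* of a leaf is zero before its first draw. Afterwards it is
$$p^a_\ell=\max_{1\le j\le N_\ell}\frac1{\sup\{d^a(m):m\in X,\ j\,d(\hat\mu_{\ell,j},m)\le b\}} .$$
At other nodes, put $p^a_s=\Pi^a_s\big((p^a_\ell)_\ell\big)$. All evidence and cost statistics are nondecreasing in time.

The sampling rule follows the optimistically cheapest certificate and keeps the evidence balanced at AND nodes.

> **Algorithm 1 (OPN-TMCTS).** For $t=1,2,\dots$, with ties broken arbitrarily:
>
> 1. If $t\le t_0$, choose an answer $a$ that minimizes $p^a_{s_0}$ and descend from the root to a leaf. At an OR node for $a$, move to a child with the least $p^a$. At an AND node for $a$, move to a child with the least $Z^a$.
> 2. If $t>t_0$, take the next leaf in a fixed cyclic order.
> 3. Draw the chosen leaf and update the statistics of both answers.
> 4. If $Z^a_{s_0}\ge\beta$ for some $a$, return $a$.

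The cyclic phase guards against a failure of the confidence bounds. When $V_{s_0}\neq\theta$, it is reached with probability $O(L^{-2})$. Unlike that of RD-Tracking-TMCTS, this sampling rule depends on $\delta$.

## 5 Analysis

From now on, $\tau$ denotes the stopping time of Algorithm 1.

### 5.1 Assumptions on the True Parameters

These are the two assumptions of Nameki et al. The first is in force throughout, and the second is used only where stated.

**Assumption 5.1.** $V_{s_0}\ne\theta$.

**Assumption 5.2.** There is exactly one cheapest certificate, denoted by $P^*$.

### 5.2 Pathwise Upper Bound of Sample Complexity

**Theorem 5.3 (Main theorem).** Algorithm 1 is $\delta$-correct and has finite expected stopping time for every $\delta\in(0,1)$.

1. Under Assumption 5.2, there is a constant $C$ such that, for all sufficiently small $\delta$ and every $\delta$-correct algorithm with stopping time $\tau'$,
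$$\mathbb P_{\boldsymbol\mu}\big(\tau\le\tau'+C\log L\big)\ge1-C/L^2 .$$
Moreover, $\mathrm{Lag}(\tau)=O(\log L)$.
2. With or without Assumption 5.2,
$$\mathbb E_{\boldsymbol\mu}[\tau]=TL+O(\log L)\qquad\text{and}\qquad\mathrm{Lag}(\tau)=O(\sqrt L).$$

The proof is in Appendices B–E. View the tree as a series-parallel network whose capacities are the log-likelihood ratios at the leaves. Every $\delta$-correct algorithm must collect enough capacity to carry a flow of value about $L$. Algorithm 1 collects a cheapest such flow, with an excess of only $O(\log L)$ at each leaf.

### 5.3 Lower Bounds of the Lag

**Theorem 5.4.** Let $(\tau'_\delta)$ be the stopping times of any family of $\delta$-correct algorithms.

1. For Lebesgue-almost every $\boldsymbol\mu$, $\ \limsup_{\delta\to0}\mathrm{Lag}(\tau'_\delta)/\log L\ge T/2$.
2. For every $\boldsymbol\mu$ that violates Assumption 5.2, $\ \liminf_{\delta\to0}\mathrm{Lag}(\tau'_\delta)/\sqrt L>0$.

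Both lag bounds in Theorem 5.3 therefore have the optimal order. We do not optimize their constants. Part 1 is a counterpart of the $\frac12\log L$ term that Pollak (1978) found for one data stream, and its proof uses the averaging idea of Rissanen (1984).

Forced exploration prevents the earlier algorithm from reaching the order $\log L$, even in expectation.

**Proposition 5.5.** Suppose that Assumption 5.2 holds and $P^*\ne\mathcal L$. There is $c>0$ such that the stopping time $\tau^{\rm RD}$ of RD-Tracking-TMCTS satisfies $\tau^{\rm RD}\ge\tau+c\sqrt L$ with probability $1-O(L^{-2})$. For small $\delta$, it also satisfies $\mathbb E[\tau^{\rm RD}]\ge TL+c\sqrt L$.

Both results are proved in Appendix E.

### 5.4 Optimal Probability of Stopping by a Deadline

When several certificates are cheapest, no algorithm keeps pace with all competitors. We can still determine the best performance for each deadline. Define
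$$\Psi_\delta(x)=\sup_{\tau'}\mathbb P_{\boldsymbol\mu}\big(\tau'\le TL+x\sqrt L\big),$$
where the supremum is over $\delta$-correct algorithms.

The limit is described by the following *Gaussian game of order* $m$. Let $\mathcal L^*$ be the union of the cheapest certificates. A position is a vector $k\in\mathbb Z_{\ge0}^{\mathcal L}$ supported on $\mathcal L^*$. It is *feasible* if $\sum_{\ell\in Q}k_\ell\le m$ for every cut $Q$.

The player starts at $k=0$. A move increases one coordinate $k_\ell$ by one, keeps the position feasible, and reveals a fresh $\mathcal N(0,v_\ell/m)$ increment. The game ends when no move remains, and the *score* is the sum of the increments. Let $G_m(x)$ be the supremum, over adaptive strategies, of the probability that the score is at most $x$.

**Theorem 5.6.** The limit $G=\lim_mG_m=\sup_mG_m$ exists and is a Lipschitz distribution function. Moreover,
$$\lim_{\delta\to0}\ \sup_{x\in\mathbb R}|\Psi_\delta(x)-G(x)|=0 .$$

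Let $\sigma_-^2$ and $\sigma_+^2$ be the least and greatest values of $v(P)$ over the cheapest certificates. Let $\Phi$ be the standard normal distribution function.

**Corollary 5.7.**

1. If $\sigma_-=\sigma_+$, then $G(x)=\Phi(x/\sigma_+)$, and Algorithm 1 satisfies $\mathbb P(\tau\le TL+x\sqrt L)\to G(x)$ for every $x$.
2. If $\sigma_-<\sigma_+$, no family of $\delta$-correct algorithms attains $G(x)$ for all $x$ at once.
3. If the cheapest certificates are pairwise disjoint, then
$$G(x)=\begin{cases}\dfrac{2\sigma_+}{\sigma_++\sigma_-}\,\Phi(x/\sigma_+)&(x\le0),\\[2mm]1-\dfrac{2\sigma_-}{\sigma_++\sigma_-}\,\Phi(-x/\sigma_-)&(x\ge0).\end{cases}$$

The proofs are in Appendix F. When $\sigma_-<\sigma_+$, the algorithms we use to approach $G(x)$ are designed for $\boldsymbol\mu$ and $x$. The two-piece normal law in part 3 is familiar from variance control and nonlinear central limit theorems (McNamara, 1983; Peng, 2019; Chen et al., 2023). The same switching between variances underlies timid/bold coding (Wagner et al., 2020).

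**Example 5.8.** Take unit-variance Gaussian rewards, $\theta=0$, and a MAX root with two children. One child is a leaf of mean $1$, and the other is a MIN node over nine leaves of mean $3$. Both certificates cost $T=2$, and $\sigma_+=3\sigma_-$. The test of either certificate stops by time $2L$ with probability tending to $1/2$. The optimal probability tends to $3/4$.

### 5.5 Time Complexity

**Theorem 5.9.** After initialization, a round of Algorithm 1 takes $O(D\log K)$ operations on the tree, plus the computation of one KL confidence interval.

*Proof.* For each answer, one statistic at an internal node is a minimum over the children and the other is a sum. Keep a heap for the minimum. For the sum, keep the total of the finite terms and the number of infinite terms. The descent always moves to the top of a heap, and a draw changes the statistics on a single root-to-leaf path. The new value of $p^a_\ell$ is determined by its old value and the endpoints of the new confidence interval. ∎

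The interval is found by one-dimensional root finding, as in KL-UCB. It has a closed form for Gaussian rewards.

## 6 Good Action Identification Problem

Suppose that the root is a MAX node. The player must now return a child $u$ with $V_u\ge\theta$, or report that there is none. Keep the sampling rule of Algorithm 1. Return a child $u$ as soon as $Z^+_u\ge\beta$, and report that there is none as soon as $Z^-_{s_0}\ge\beta$.

**Theorem 6.1.** This algorithm is $\delta$-correct for good action identification. If $a^*=-$, or if exactly one child $u$ of the root has $T_u=T$, then its stopping time satisfies parts 1 and 2 of Theorem 5.3.

The hypothesis follows from Assumption 5.2. Every $\delta$-correct algorithm for this problem also solves the decision problem, so it is among the competitors in Theorem 5.3. The proof is in Appendix G.

## Appendix A: Proofs for Certificates and $\delta$-Correctness

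**Proof of Lemma 3.1.** Use induction on the height of $s$. All claims are immediate at a leaf, and parts 1 and 2 follow directly from the recursions. For part 3, the answer fails at an OR node exactly when it fails at every child, and at an AND node exactly when it fails at some child.

For part 4, assume $g>0$. At an OR node, write $g=\sum_ug_u$ with $0\le g_u\le\Gamma^a_u(w)$ and combine the children's weights. At an AND node, apply the claim to every child with the same $g$ and normalize its weights to a probability distribution. Take the product of these distributions and multiply by $g$. ∎

**Proof of Lemma 3.2.** Let $\ell\in\mathcal U$, and suppose that $a^*$ fails at $\ell$ under another mean vector $\boldsymbol\mu'$. The likelihood ratio $e^{S_\ell(1)}$ is monotone in the reward and has mean one under $\nu_\theta$. The family is stochastically increasing, so this ratio has mean at most one under $\nu_{\mu'_\ell}$. Ville's inequality gives
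$$\mathbb P_{\boldsymbol\mu'}\Big(\sup_{j\ge0}S_\ell(j)\ge g\Big)\le e^{-g}.\tag{1}$$
If $a^*$ fails at the root under $\boldsymbol\mu'$, then $P$ contains such a leaf by Lemma 3.1(2,3). Taking $g=L$ proves correctness.

Wald's identity and the bound on the expected overshoot (Lorden, 1970) give $\mathbb E[H_\ell(L)]=L/d_\ell+O(1)$. The last claim is the central limit theorem for first passage times of a random walk with positive drift and finite variance (Gut, 2009, Chapter 3). ∎

**Proof of Theorem 4.1.** Let $a$ be the answer that fails at the leaf $\ell$, and let $\bar Z_\ell$ be the supremum of $Z^a_\ell$ over the whole tape. Whenever $d^a(x)>0$, the threshold lies between $\mu_\ell$ and $x$, so $d^a(x)\le d(x,\mu_\ell)$. The one-sided Chernoff bound gives, for $g\ge0$,
$$\mathbb P(\bar Z_\ell>g)\le\sum_{j\ge1}\frac{e^{-g}}{j(j+1)}=e^{-g}.$$
The $\bar Z_\ell$ are independent. Their sum is therefore stochastically dominated by a $\mathrm{Gamma}(n,1)$ variable, and
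$$\mathbb P\big(\mathrm{Gamma}(n,1)\ge\beta\big)\le(\beta/n)^ne^{n-\beta}=\delta .\tag{2}$$
Finally, if an answer $a$ fails at $s$, then $Z^a_s\le\sum_\ell\bar Z_\ell$ by Lemma 3.1(1,3). ∎

## Appendix B: Concentration on the Tapes

Let $\mathcal E$ be the event that both of the following hold:

- $j\,d(\hat\mu_{\ell,j},\mu_\ell)\le b$ for all $\ell$ and $1\le j\le t_0$;
- for all $\ell$ with $\mu_\ell\ne\theta$ and all $0\le i\le j\le t_0$,
$$|S_\ell(j)-S_\ell(i)-(j-i)d_\ell|\le C_0\big(\sqrt{(j-i)\lambda}+\lambda\big).\tag{3}$$

The first condition fails with probability at most $2nt_0e^{-b}=2n/t_0$. The increments of $S_\ell$ are sub-exponential, and there are $O(L^4)$ pairs $(i,j)$. For a large enough constant $C_0$, Bernstein's inequality therefore gives $\mathbb P(\mathcal E^c)=O(L^{-2})$.

On $\mathcal E$, inequality (3) implies
$$\tfrac12(j-i)d_\ell-O(\lambda)\le S_\ell(j)-S_\ell(i)\le2(j-i)d_\ell+O(\lambda).\tag{4}$$
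Hence, for levels $g,g'\in[0,2L]$, we have $H_\ell(g)=O(L)$ and $S_\ell(H_\ell(g))=g+O(\lambda)$. Applying (4) and then (3) between two passage times gives
$$H_\ell(g')-H_\ell(g)=(g'-g)/d_\ell+O\big(\sqrt{|g'-g|\lambda}+\lambda\big).\tag{5}$$

**Lemma B.1.** On $\mathcal E$, the following hold for both answers $a$ while $N_\ell\le t_0$.

1. $p^a_\ell\le1/d^a(\mu_\ell)$.
2. For each real $c<1/d^a(\mu_\ell)$, there is a constant $C$ such that $N_\ell\ge C\lambda$ implies $p^a_\ell>c$.
3. If $d^a(\mu_\ell)=0$, then $Z^a_\ell\le b$. Otherwise $Z^a_\ell=S_\ell(N_\ell)+O(\lambda)$.

*Proof.* Part 1 holds because every confidence interval contains $\mu_\ell$.

For part 2, fix a small $\eta>0$. If $b/N_\ell$ is small enough, the empirical mean is within $\eta/2$ of $\mu_\ell$. If $b/N_\ell$ is also smaller than both numbers $d(\mu_\ell\pm\eta/2,\mu_\ell\pm\eta)$, the entire confidence interval is within $\eta$ of $\mu_\ell$. The claim follows from the continuity of $d^a$.

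For part 3, if $d^a(\mu_\ell)=0$, then $j\,d^a(\hat\mu_{\ell,j})\le j\,d(\hat\mu_{\ell,j},\mu_\ell)\le b$. Otherwise use the likelihood identity
$$j\,d(\hat\mu_{\ell,j},\theta)=S_\ell(j)+j\,d(\hat\mu_{\ell,j},\mu_\ell).$$
With (4), it gives $Z^a_\ell\le\max_{0\le j\le N_\ell}S_\ell(j)+b\le S_\ell(N_\ell)+O(\lambda)$. If $S_\ell(j)>0$, then $\hat\mu_{\ell,j}$ lies on the same side of $\theta$ as $\mu_\ell$. So the identity also gives, on every tape and for every $N_\ell\ge1$,
$$Z^a_\ell\ge S_\ell(N_\ell)-\log(N_\ell(N_\ell+1)).\tag{6}$$
This proves the lower bound. ∎

Let $W_\ell(j)=j-S_\ell(j)/d_\ell$, which is a centered random walk, and let $t_1=\lceil2TL\rceil$. For Algorithm 1, define
$$Y=\sum_{\ell\in\mathcal U}W_\ell\big(N_\ell(\tau\wedge t_1)\big).$$
Define $Y'$ in the same way for a competitor. Each is a martingale evaluated at a stopping time bounded by $t_1$, so
$$\mathbb E[Y]=\mathbb E[Y']=0,\qquad\mathbb E[Y^2]+\mathbb E[Y'^2]=O(L).\tag{7}$$
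On $\mathcal E$, inequality (3) gives $W_\ell(j)=O(\sqrt{L\lambda})$ for $j=O(L)$.

## Appendix C: Evidence Collected by Algorithm 1

**Proposition C.1.** On $\mathcal E$, for small $\delta$, we have $\tau\le t_1$, and there is a random $y\in F$ such that
$$S_\ell(N_\ell(\tau))=Ly_\ell+O(\lambda)\quad(\ell\in\mathcal U),\qquad N_\ell(\tau)=O(\lambda)\quad(\ell\notin\mathcal L^*).$$
In particular, $\tau=TL+Y+O(\lambda)$ on $\mathcal E$.

*Proof.* Work on $\mathcal E$ up to round $\tau\wedge t_0$, and omit the superscript $a^*$. Call a round *proper* if its descent uses the answer $a^*$. A *visit* to a node is a proper round whose descent passes through that node. By Lemma B.1(1), $p_s\le T_s$ at every node.

*Step 1: improper rounds have little effect.* Consider a round that uses the answer $a$ and draws the leaf $\ell$. Both $p^a$ and $Z^a$ are nonincreasing along its path, so
$$p^a_\ell\le p^a_{s_0}\le p_{s_0}\le T.$$
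If $d^a(\mu_\ell)=0$, Lemma B.1(2) gives $N_\ell=O(\lambda)$. Otherwise Lemma B.1(3) and (4) give $N_\ell=O(Z^a_\ell+\lambda)$. In both cases, just before the draw,
$$N_\ell=O(Z^a_s+\lambda)\quad\text{for every node $s$ on the path.}\tag{8}$$

For $a\ne a^*$, Lemmas 3.1(3) and B.1(3) give $Z^a_{s_0}\le nb$. By (8), improper rounds read only entries among the first $O(\lambda)$ of each tape. On these initial segments $Z_\ell=O(\lambda)$. Thus all improper rounds together add $O(\lambda)$ to $\sum_\ell Z_\ell$. Any single round also adds $O(\lambda)$, by (4) and Lemma B.1(3).

The map $\Gamma_s$ is 1-Lipschitz in the $\ell_1$ norm. Hence there is $J=O(\lambda)$ such that, at all times,
$$Z_s\le J+\big(\text{the value of $Z_s$ just before the latest visit to $s$}\big).\tag{9}$$
The second term is read as zero if there has been no visit.

*Step 2: evidence makes the optimistic cost accurate.* We claim that, for every node $s$ and real $c<T_s$, there is a constant $C$ such that
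$$Z_s\ge C\lambda\ \Longrightarrow\ p_s>c.\tag{10}$$
We use induction. At a leaf, large $Z_s/\lambda$ forces large $N_s/\lambda$ by Lemma B.1(3) and (4), and Lemma B.1(2) applies.

At an AND node, choose reals $c_u<T_u$ with $\sum_uc_u\ge c$. Every child has $Z_u\ge Z_s$. For large $C$, it follows that $p_s=\sum_up_u>c$.

At an OR node, some child $u$ has $Z_u\ge C\lambda/n$. For large $C$, (9) shows that $u$ has been visited and that $Z_u\ge C\lambda/n-J$ just before its latest visit. Since $c<T_s\le T_u$, the induction hypothesis gives $p_u>c$ at that moment. The descent chose $u$, so $p_s=p_u>c$ at that moment. Since $p_s$ never decreases, (10) follows.

*Step 3: leaves outside $\mathcal L^*$ are rarely drawn.* Form a subtree $\mathcal T^*$ from the root by keeping every child of an AND node, and the children $u$ with $T_u=T_s$ of an OR node $s$. Its certificates are exactly the cheapest certificates, and its leaf set is $\mathcal L^*$.

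A proper descent can leave $\mathcal T^*$ only by moving from an OR node $s$ to a child $u$ with $p_u=p_s\le T_s<T_u$. Then $Z_u=O(\lambda)$ by (10), and the drawn leaf has $N_\ell=O(\lambda)$ by (8). Together with Step 1, this shows that $N_\ell=O(\lambda)$ and $Z_\ell=O(\lambda)$ for all $\ell\notin\mathcal L^*$.

*Step 4: the evidence is close to a cheapest flow.* We claim that, at any time and for each $s\in\mathcal T^*$, there is a mixture $y^s$ of indicators of cheapest certificates of $s$ such that
$$Z_\ell=Z_s\,y^s_\ell+O(\lambda)\quad\text{for all leaves $\ell$ below $s$.}\tag{11}$$
This is trivial at a leaf.

At an AND node, a child $u$ is visited only when $Z_u=Z_s$. By (9) and monotonicity, $Z_s\le Z_u\le Z_s+J$ at all times. So $y^s=\sum_uy^u$ satisfies (11).

At an OR node, let $Z'$ be the sum of $Z_u$ over the kept children. Step 3 gives $Z_s=Z'+O(\lambda)$. Take $y^s=\sum_u(Z_u/Z')y^u$ over the kept children, or any mixture if $Z'=0$.

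*Step 5: stopping.* Up to round $\tau\wedge t_0$, we have $Z_{s_0}\le\beta+O(\lambda)$. By (11), Lemma B.1(3), (4) and Step 3, every $N_\ell$ is then $O(L)$. Thus $\tau\wedge t_0=O(L)<t_0$, and the algorithm stops before round $t_0$.

The wrong answer has evidence at most $nb<\beta$, so $Z_{s_0}=L+O(\lambda)$ at time $\tau$. Now (11) and Lemma B.1(3) give the displayed claims with $y=y^{s_0}$. Since $\sum_{\ell\in\mathcal U}y_\ell/d_\ell=T$,
$$\tau=TL+\sum_{\ell\in\mathcal U}W_\ell(N_\ell(\tau))+O(\lambda).$$
The sum is $O(\sqrt{L\lambda})$. Hence $\tau\le t_1$, and the sum equals $Y$. ∎

**Lemma C.2.** $\mathbb E[\tau^2]$ is finite for every $\delta$, and it is $O(L^2)$ as $\delta\to0$.

*Proof.* Fix a cheapest certificate $P$. Let $j^*$ be the least $j$ such that the first $j$ entries of tape $\ell$ give $Z_\ell\ge\beta$ for every $\ell\in P$. Every cut meets $P$, so the cyclic phase ensures $\tau\le t_0+nj^*$.

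By (6) and the Chernoff bound, $\mathbb P(j^*>j)\le ne^{-cj}$ for $j\ge C\beta$, with suitable constants $c,C>0$. Thus $\mathbb E[j^{*2}]=O(\beta^2)$, which proves finiteness. For small $\delta$,
$$\mathbb E[\tau^2]\le t_1^2+2t_0^2\,\mathbb P(\mathcal E^c)+2n^2\,\mathbb E[j^{*2}]=O(L^2).\qquad∎$$

By Lemma C.2, (7) and the Cauchy–Schwarz inequality, every event $B$ of probability $O(L^{-2})$ satisfies
$$\mathbb E\big[(\tau+TL+|Y|+|Y'|)\mathbf 1_B\big]=O(1).\tag{12}$$

## Appendix D: Evidence Required by Any $\delta$-Correct Algorithm

Fix a $\delta$-correct algorithm with stopping time $\tau'$ and final counts $N'_\ell$. Let $A$ be the event that it stops and outputs $a^*$. For a cut $Q$, put
$$\Lambda_Q=\sum_{\ell\in Q\cap\mathcal U}S_\ell(N'_\ell).$$
Let $\boldsymbol\mu^Q$ equal $\theta$ on $Q\cap\mathcal U$ and equal $\boldsymbol\mu$ elsewhere. Say that the run *has evidence $g$* if $A$ occurs and $\Lambda_Q\ge g$ for every cut $Q$.

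**Lemma D.1.** We have $\mathbb P_{\boldsymbol\mu^Q}(A)\le\delta$. For every event $B\subseteq A$ determined by the run,
$$\mathbb P_{\boldsymbol\mu}(B,\ \Lambda_Q\le g)\le e^g\,\mathbb P_{\boldsymbol\mu^Q}(B).\tag{13}$$
Consequently, the event
$$\mathcal E'=\mathcal E\cap\{\tau'=\infty\text{ or the run has evidence }L-2\lambda\}$$
has probability $1-O(L^{-2})$.

*Proof.* By Lemma 3.1(3), $\boldsymbol\mu^Q$ is a limit of mean vectors at which $a^*$ is wrong. For each $t$, the probability of $A\cap\{\tau'\le t\}$ is continuous in the means. It is therefore at most $\delta$ at $\boldsymbol\mu^Q$, and we let $t\to\infty$.

The likelihood ratio of the stopped run under $\boldsymbol\mu$ and $\boldsymbol\mu^Q$ is $e^{\Lambda_Q}$, which gives (13). Apply (13) with $B=A$ and $g=L-2\lambda$ to each of the at most $2^n$ cuts. Adding the probabilities of a wrong output and of $\mathcal E^c$ proves the last claim. ∎

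Suppose that the run has evidence $g>0$. Apply Lemma 3.1(4) to the vector that equals $S_\ell(N'_\ell)^+$ on $\mathcal U$ and zero elsewhere. We obtain a flow $f=\sum_P\alpha_P\mathbf 1_P$, supported on certificates $P\subseteq\mathcal U$, with
$$\sum_P\alpha_P=g,\qquad f_\ell\le S_\ell(N'_\ell)^+,\qquad H_\ell(f_\ell)\le N'_\ell\quad(\ell\in\mathcal U).\tag{14}$$
Let $\Delta$ be the total weight of the certificates that are not cheapest.

**Lemma D.2.** On $\mathcal E'$, we have $\tau'\ge TL+Y'-O(\lambda)$. If in addition $\tau'\le TL+x\sqrt L$ for a fixed $x$, there is $y\in F$ such that $N'_\ell=Ly_\ell/d_\ell+o(L)$ for all $\ell\in\mathcal U$, uniformly over algorithms.

*Proof.* On $\mathcal E$, $Y'=O(\sqrt{L\lambda})$, so the first claim is clear when $\tau'>t_1$. Otherwise take $g=L-2\lambda$. By (4) and (14), $S_\ell(N'_\ell)\ge f_\ell-O(\lambda)$. Choose $\gamma>0$ so that every certificate in $\mathcal U$ that is not cheapest costs at least $T+\gamma$. Then
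$$\tau'\ge\sum_{\ell\in\mathcal U}N'_\ell=Y'+\sum_{\ell\in\mathcal U}\frac{S_\ell(N'_\ell)}{d_\ell}\ge Y'+TL+\gamma\Delta-O(\lambda).$$

If $\tau'\le TL+x\sqrt L$, this forces $\Delta=o(L)$. Let $y\in F$ be the normalized part of $f$ carried by the cheapest certificates. By (3), $N'_\ell\ge Ly_\ell/d_\ell-o(L)$ for each $\ell\in\mathcal U$. These lower bounds add up to $TL-o(L)$, so each is an equality up to $o(L)$. ∎

Now suppose that Assumption 5.2 holds. Choose $\rho\in(0,1)$ so close to one that $P^*$ remains the unique cheapest certificate when the costs of all other leaves are multiplied by $\rho$. Put $\omega_\ell=1$ on $P^*$ and $\omega_\ell=\rho$ elsewhere. Also put $f^*=L\mathbf 1_{P^*}$ and $N'_{\rm out}=\sum_{\ell\notin P^*}N'_\ell$.

**Lemma D.3.** Under Assumption 5.2, the following hold.

1. On $\mathcal E'$, $\ \tau'\ge\tau_{P^*}+(1-\rho)N'_{\rm out}-O(\lambda)$.
2. Fix $\kappa\in(0,1)$. On the event that $\mathcal E$ holds and the run has evidence $L+\kappa\lambda$, $\ \tau'\ge\tau_{P^*}+\kappa T\lambda-o_{\mathbb P}(\lambda)$.

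*Proof.* The case $\tau'=\infty$ is trivial. Suppose that $\mathcal E$ holds and the run has evidence $g$, where $|g-L|\le2\lambda$. By (14),
$$\tau'-(1-\rho)N'_{\rm out}-\tau_{P^*}\ \ge\ R:=\sum_{\ell\in\mathcal U}\omega_\ell\big(H_\ell(f_\ell)-H_\ell(f^*_\ell)\big).$$
By the choice of $\rho$, there is a constant $\gamma'>0$ such that
$$\sum_{\ell\in\mathcal U}\omega_\ell\frac{f_\ell-f^*_\ell}{d_\ell}\ge T(g-L)+\gamma'\Delta .\tag{15}$$
Also $|f_\ell-f^*_\ell|\le\Delta+2\lambda$. Hence (5) gives
$$R\ge\gamma'\Delta-O\big(\sqrt{\Delta\lambda}+\lambda\big)\ge\gamma'\Delta/2-O(\lambda).\tag{16}$$
This proves part 1.

For part 2, take $g=L+\kappa\lambda$. By (16), there is a constant $C_1$ such that $\Delta\ge C_1\lambda$ implies $R\ge T\lambda$. Otherwise $|f_\ell-f^*_\ell|\le C_2\lambda$, where $C_2=C_1+2$. In view of (15), it suffices to show that
$$\sup_{0\le r\le C_2\lambda}\Big|H_\ell(r)-\frac r{d_\ell}\Big|\qquad\text{and}\qquad\sup_{|r|\le C_2\lambda}\Big|H_\ell(L+r)-H_\ell(L)-\frac r{d_\ell}\Big|$$
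are both $o_{\mathbb P}(\lambda)$.

The first bound holds for any constant $C_2$, because $H_\ell(r)/r\to1/d_\ell$ almost surely. For the second, restart the walk at the stopping time $H_\ell(L-C_3\lambda)$. Choose $C_3$ so large that, on $\mathcal E$, the walk is then still below $L-C_2\lambda$. Apply the first bound, with constant $C_2+C_3$, to the restarted walk. ∎

## Appendix E: Proofs of the Bounds on the Lag

**Proof of Theorem 5.3.** Correctness is Theorem 4.1, and finiteness is Lemma C.2.

Under Assumption 5.2, Proposition C.1 holds with $y=\mathbf 1_{P^*}$. For $\ell\in P^*$, both $S_\ell(N_\ell(\tau))$ and $S_\ell(H_\ell(L))$ equal $L+O(\lambda)$ on $\mathcal E$. By (4), $N_\ell(\tau)=H_\ell(L)+O(\lambda)$. Every other leaf receives $O(\lambda)$ draws, so
$$\tau=\tau_{P^*}+O(\lambda)\quad\text{on }\mathcal E.\tag{17}$$
Lemma D.3(1) now gives $\tau\le\tau'+O(\lambda)$ on $\mathcal E'$. By (12), the complement of $\mathcal E'$ contributes $O(1)$ to $\mathbb E(\tau-\tau')^+$. This proves part 1.

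In general, Proposition C.1, Lemma D.2 and (12) give
$$\mathbb E|\tau-TL-Y|=O(\lambda),\qquad\mathbb E(TL+Y'-\tau')^+=O(\lambda).\tag{18}$$
With (7), we obtain $\mathbb E[\tau]=TL+O(\lambda)$ and
$$\mathbb E(\tau-\tau')^+\le\mathbb E|Y|+\mathbb E|Y'|+O(\lambda)=O(\sqrt L).\qquad∎$$

**Proof of Theorem 5.4(1).** Fix $0<\kappa<\kappa'<1/2$. Let $\mathcal B$ be a product of compact intervals in $X\setminus\{\theta\}$. Countably many such boxes cover almost all of $X^n$, and $a^*$ and $\mathcal U$ are constant on each of them.

For two distinct certificates in $\mathcal U$, the difference of their costs is strictly monotone in the mean of any leaf in their symmetric difference. Thus Assumption 5.2 holds almost everywhere on $\mathcal B$.

Let $B_\ell(m)$ be the event that $A$ occurs, $N'_\ell\ge1$, and the final empirical mean of $\ell$ is within $L^{-\kappa'}$ of $m$. Define
$$q_\delta(\boldsymbol\mu)=\sum_Q\sum_{\ell\in Q\cap\mathcal U}\mathbb P_{\boldsymbol\mu}\big(B_\ell(\mu_\ell),\ \Lambda_Q\le L+\kappa\lambda\big).$$
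By (13), each term is at most $\delta^{-1}L^\kappa\,\mathbb P_{\boldsymbol\mu^Q}(B_\ell(\mu_\ell))$. The vector $\boldsymbol\mu^Q$ does not depend on $\mu_\ell$, so Fubini's theorem gives
$$\int\mathbb P_{\boldsymbol\mu^Q}(B_\ell(\mu_\ell))\,d\mu_\ell\le2L^{-\kappa'}\,\mathbb P_{\boldsymbol\mu^Q}(A)\le2L^{-\kappa'}\delta .$$
Hence $\int_{\mathcal B}q_\delta=O(L^{\kappa-\kappa'})\to0$. By Fatou's lemma, for almost every $\boldsymbol\mu\in\mathcal B$ there is a sequence $\delta\to0$ along which $q_\delta(\boldsymbol\mu)\to0$. Fix such a $\boldsymbol\mu$ that also satisfies Assumption 5.2, and work along its sequence.

On $\mathcal E'\cap\{\tau'\le t_0\}$, every cut contains a leaf $\ell\in\mathcal U$ with $S_\ell(N'_\ell)\ge L/(2n)$. By (4), this leaf has $N'_\ell=\Omega(L)$. The quantity $S_\ell(j)-jd_\ell$ is a nonzero constant times $j(\hat\mu_{\ell,j}-\mu_\ell)$. So (3) places the final empirical mean within $O(\sqrt{\lambda/L})$ of $\mu_\ell$, and $B_\ell(\mu_\ell)$ occurs.

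It follows that, with probability tending to one, $\mathcal E$ holds and either $\tau'>t_0$ or the run has evidence $L+\kappa\lambda$. In the first case, $\tau'-\tau_{P^*}\ge t_0-O(L)$. In the second, Lemma D.3(2) applies. The test of $P^*$ is a $\delta$-correct competitor, so $\limsup\mathrm{Lag}(\tau'_\delta)/\lambda\ge\kappa T$. Let $\kappa\uparrow1/2$ along a sequence. ∎

**Proof of Theorem 5.4(2).** Let $P\ne P'$ be cheapest certificates. By (7) and (18), $\mathbb E[\tau']\ge TL-O(\lambda)$. Lemma 3.2 then gives
$$2\,\mathrm{Lag}(\tau')\ge\mathbb E[\tau']-\mathbb E[\tau_P\wedge\tau_{P'}]\ge\tfrac12\mathbb E|\tau_P-\tau_{P'}|-O(\lambda).$$
By Lemma 3.2 and the independence of the tapes, $(\tau_P-\tau_{P'})/\sqrt L$ converges in law to a centered normal variable of variance $\sum_{\ell\in P\triangle P'}v_\ell>0$. Fatou's lemma completes the proof. ∎

**Proof of Proposition 5.5.** RD-Tracking-TMCTS is $\delta$-correct (Nameki et al., 2026, Corollary 4.2). It uses the forced exploration of D-Tracking, which guarantees $N_\ell(t)\ge\sqrt t-O(1)$ for every leaf (Garivier and Kaufmann, 2016).

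On $\mathcal E'$, Lemma D.2 gives $\tau^{\rm RD}\ge TL/2$, and hence $N'_{\rm out}\ge\sqrt{TL/2}-O(1)$. Lemma D.3(1) and (17) give the first claim. For the second, take expectations, use (12) and Theorem 5.3(2), and decrease $c$. ∎

## Appendix F: Proofs for the Optimal Stopping Probability

### F.1 Properties of the Game

**Lemma F.1.**

1. A position is feasible if and only if it is dominated by a sum of $m$ indicators of cheapest certificates. The terminal positions are exactly these sums.
2. The functions $G_m$ are distribution functions with a common Lipschitz constant, and they form a tight family.
3. Fix $m$, and replace the Gaussian increments by increments whose laws converge weakly to them. Then the optimal probability that the score is at most $x$ converges to $G_m(x)$. This remains true if the player also has side information that is independent of the increments not yet revealed.

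*Proof.* For part 1, such sums are feasible by Lemma 3.1(2). For the converse, call the largest $k$-weight of a cut of $s$ the *load* of $s$. We show by induction on $s\in\mathcal T^*$ that load at most $m$ implies domination, below $s$, by $m$ cheapest certificates of $s$. This is clear at a leaf.

At an OR node the children's loads add, and the discarded children have load zero. Split $m$ among the kept children so that each receives at least its load. At an AND node every child has load at most $m$. For each $i\le m$, take the union of the children's $i$-th certificates.

A position that differs from its dominating sum admits a move toward that sum. At the sum itself, every cut has weight $m$, so no move remains.

For part 2, every terminal position satisfies $\sum_\ell k_\ell/d_\ell=mT$. Adding $\eta/(mTd_\ell)$ to each increment of leaf $\ell$ therefore adds exactly $\eta$ to the score. Given a strategy for the target $x+\eta$, run it on these shifted increments to obtain a strategy for the target $x$.

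Since $k_\ell\le m$, the KL divergence between the shifted and unshifted transcripts is at most
$$\eta^2\sum_{\ell\in\mathcal L^*}\frac1{2T^2d_\ell^2v_\ell}.$$
Pinsker's inequality gives $G_m(x+\eta)\le G_m(x)+C\eta$, with $C$ independent of $m$. Under any strategy the score has mean zero and variance at most $\sigma_+^2$, which gives tightness.

For part 3, first consider a bounded Lipschitz payoff $\varphi$. The value at position $k$ with current sum $r$ is $U(k,r)=\varphi(r)$ if $k$ is terminal. Otherwise it is
$$U(k,r)=\max_{\ell\text{ legal}}\mathbb E\,U(k+e_\ell,r+\xi_\ell),$$
where $\xi_\ell$ is the next increment. This recursion holds with or without the side information.

Each $U(k,\cdot)$ inherits the bound and the Lipschitz constant of $\varphi$. There are at most $mn$ moves, and weak convergence implies convergence in the bounded-Lipschitz metric. So the values converge. Now sandwich the indicator of $(-\infty,x]$ between Lipschitz payoffs and use part 2. ∎

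### F.2 Proof of Theorem 5.6

Divide each tape $\ell\in\mathcal U$ into blocks of length
$$b_\ell=\Big\lfloor\frac{L-L^{2/3}}{md_\ell}\Big\rfloor .$$
The increments of $W_\ell/\sqrt L$ over successive blocks are i.i.d. For fixed $m$, they converge in law to $\mathcal N(0,v_\ell/m)$. Call the game with these increments the *block game*. Its score at a terminal position $k$ is $\sum_{\ell\in\mathcal U}W_\ell(k_\ell b_\ell)/\sqrt L$.

*Achievability.* Fix $m$, $x$ and $\eta>0$. Play the block game with a strategy that is asymptotically optimal for the target $x-\eta$. Let $k$ be its terminal position and $y=k/m\in F$. Continue sampling each $\ell\in\mathcal L^*$ until it has been drawn at least $H_\ell(\beta y_\ell)$ times. Then output $a^*$.

This algorithm is $\delta$-correct. Suppose that $a^*$ is wrong under $\boldsymbol\mu'$, and take a cut $Q$ at all of whose leaves it fails. Since $\sum_{\ell\in Q}y_\ell=1$, an output implies
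$$\sum_{\ell\in Q\cap\mathcal L^*}\ \sup_{j\ge0}S_\ell(j)\ge\beta .$$
By (1), independence and (2), this has probability at most $\delta$.

Now work under $\boldsymbol\mu$ and on $\mathcal E$. For small $\delta$, (5) gives $0\le H_\ell(\beta y_\ell)-k_\ell b_\ell=O(L^{2/3})$. By (3),
$$H_\ell(\beta y_\ell)=Ly_\ell/d_\ell+W_\ell(k_\ell b_\ell)+o(\sqrt L).$$
The stopping time is therefore $TL+\sqrt L\cdot\text{score}+o(\sqrt L)$. Lemma F.1(3), followed by $\eta\to0$, yields
$$\liminf_{\delta\to0}\Psi_\delta(x)\ge\sup_mG_m(x).\tag{19}$$

*Converse.* We turn any $\delta$-correct algorithm into a strategy for the block game. Simulate the algorithm until it stops or reaches the deadline $TL+x\sqrt L$. When it first requests a sample from a new block of a leaf $\ell\in\mathcal L^*$, read the entire block. Count the block as a move if that move is legal, and treat it as side information otherwise. Samples from the other leaves are also side information. When the simulation ends, finish the game with arbitrary legal moves on fresh blocks.

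A move that is illegal remains illegal. So the counted blocks of each leaf are its first $k_\ell$ blocks, and the score has the form given above.

Consider the event $\mathcal E'\cap\{\tau'\le TL+x\sqrt L\}$. Lemma D.2 gives $Y'\le x\sqrt L+O(\lambda)$ and a vector $y\in F$. For small $\delta$, the number of blocks opened by the simulation at each $\ell\in\mathcal L^*$ is within $2$ of $my_\ell$. If $k'$ is the position when the simulation ends, then $k'_\ell\le my_\ell+2$ for all $\ell$.

If a block of $\ell$ was not counted, then $\ell$ lies in a cut $Q$ with $\sum_{i\in Q}k'_i=m=\sum_{i\in Q}my_i$. Hence $k'_\ell\ge my_\ell-2n$. The same bound clearly holds if all its opened blocks were counted. The terminal position $k\ge k'$ is feasible, and every leaf lies in a cut, so $|k_\ell-my_\ell|\le2n^2$. Consequently, for small $\delta$,
$$|k_\ell b_\ell-N'_\ell|\le CL/m\qquad\text{and}\qquad k_\ell b_\ell,\ N'_\ell\le CL\qquad(\ell\in\mathcal U),$$
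where $C$ does not depend on $m$.

Fix $\eta>0$. By Donsker's theorem, for all large $m$ and then all small $\delta$, the following has probability at least $1-\eta$: each $W_\ell$ varies by at most $\eta\sqrt L/n$ on every subinterval of $[0,CL]$ of length at most $CL/m$. On the intersection of this event with the previous one, the score is at most $Y'/\sqrt L+\eta\le x+2\eta$.

These estimates are uniform over algorithms. Lemma F.1(2,3) therefore gives, for all large $m$,
$$\limsup_{\delta\to0}\Psi_\delta(x)\le G_m(x+2\eta)+\eta\le G_m(x)+O(\eta).$$
Thus $\limsup_\delta\Psi_\delta(x)\le\liminf_mG_m(x)$. Together with (19), this proves that both limits exist and equal $\sup_mG_m(x)$. By Lemma F.1(2), $G$ is a Lipschitz distribution function. The convergence is uniform because each $\Psi_\delta$ is nondecreasing with values in $[0,1]$. ∎

### F.3 Proof of Corollary 5.7

*Part 1.* Write $v=\sigma_+^2=\sigma_-^2$. Let $r$ be the current sum in the Gaussian game. For real $\zeta$, the process
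$$\exp\Big(i\zeta r+\frac{\zeta^2}{2m}\sum_\ell k_\ell v_\ell\Big)$$
is a bounded martingale. Every terminal position has $\sum_\ell k_\ell v_\ell/m=v$, so the score is $\mathcal N(0,v)$ under every strategy.

For Algorithm 1, Proposition C.1 shows that on $\mathcal E$ the predictable variation of the martingale defining $Y$ is
$$\sum_{\ell\in\mathcal U}N_\ell(\tau)\frac{\sigma_\ell^2}{d_\ell^2}=L\sum_{\ell\in\mathcal U}y_\ell v_\ell+o(L)=vL+o(L).$$
Its $O(L)$ increments have only finitely many possible conditional laws, each of finite variance, so the Lindeberg condition holds. The martingale central limit theorem gives $Y/\sqrt L\Rightarrow\mathcal N(0,v)$. Proposition C.1 transfers this limit to $(\tau-TL)/\sqrt L$.

*Part 2.* Playing a single certificate shows that
$$G(x)\ge\max\{\Phi(x/\sigma_-),\Phi(x/\sigma_+)\}.$$
When $\sigma_-<\sigma_+$, the distribution $G$ therefore has negative mean.

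For any family of $\delta$-correct algorithms, the variables $Y'/\sqrt L$ are centered and have bounded second moments. Along a subsequence, they converge to a centered law. By Lemma D.2, any limit law of $(\tau'-TL)/\sqrt L$ stochastically dominates that centered law, so it cannot be $G$.

*Part 3.* By Lemma F.1(1), feasibility now means $\sum_P\max_{\ell\in P}k_\ell\le m$, where the sum is over the cheapest certificates. Terminal positions are constant on each of these certificates. A move that raises $\max_{\ell\in P}k_\ell$ thus commits the player to one more increment at every leaf of $P$, and seeing them all at once can only help. The game is therefore equivalent to choosing a certificate $P$ a total of $m$ times, each time observing $\xi_P\sim\mathcal N(0,v(P)/m)$.

Let $\widetilde G$ be the claimed formula. It is twice continuously differentiable with a Lipschitz second derivative. It is convex on $(-\infty,0]$ and concave on $[0,\infty)$. Hence $\phi(t,x)=\widetilde G(x/\sqrt t)$ solves
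$$\partial_t\phi=\tfrac12\max_P\big(v(P)\,\partial_{xx}\phi\big).$$
Fix $\eta>0$. Taylor's formula gives, uniformly in $x$ and $t\in[\eta,1+\eta]$,
$$\max_P\mathbb E\,\phi(t,x-\xi_P)=\phi(t+1/m,x)+O_\eta(m^{-3/2}).$$
By backward induction, the game with payoff $\phi(\eta,x-\text{score})$ has value $\phi(1+\eta,x)+O_\eta(m^{-1/2})$.

This value lies between $G_m(x-\eta^{1/4})$ and $G_m(x+\eta^{1/4})$, up to an error that tends to zero with $\eta$ uniformly in $m$. Letting $m\to\infty$ and then $\eta\to0$ gives $G=\widetilde G$. ∎

## Appendix G: Proof of Theorem 6.1

Theorem 4.1 applies to all nodes at once, which gives correctness. Steps 1–4 of Proposition C.1 do not use the stopping rule.

If $a^*=-$, then on $\mathcal E$ every child $u$ of the root has $Z^+_u\le nb<\beta$, and Step 5 is unchanged.

If $a^*=+$ and $u^*$ is the only child with $T_{u^*}=T$, Step 3 shows that the other children have evidence $O(\lambda)$. Thus $Z^+_{s_0}=Z^+_{u^*}+O(\lambda)$. Step 5 again shows that the algorithm stops before round $t_0$ with $Z^+_{s_0}=L+O(\lambda)$.

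Lemma C.2 also holds, because a $+$ certificate of a MAX root is a certificate of one of its children. The proof of Theorem 5.3 now applies without change. ∎
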